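# How Soon Is Stochastic Optimization Efficient? The Optimal Burn-In for the Polyak–Ruppert Limit under Heavy-Tailed Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Averaged SGD is asymptotically as accurate as an estimator that knows the Hessian. We determine how many samples any method needs before it reaches this accuracy on a nonquadratic problem. The objective is smooth, strongly convex and self-concordant, and each sample yields one gradient. When the initial gap is of the order of the self-concordance scale, the optimal burn-in is $\sqrt\kappa+\sqrt{N_{\rm stat}N_{\rm sgd}}$, up to logarithmic factors. Here $N_{\rm stat}$ is the burn-in with a known Hessian, and $N_{\rm sgd}$, which can be $\kappa$ times larger, is the budget required by standard SGD guarantees. The upper bound needs only finite variance. It uses clipping and logarithmically many momentum buffers, and it gives the efficient Gaussian limit together with logarithmic confidence dependence. The lower bound covers all randomized algorithms and holds for additive isotropic Gaussian noise. Thus the noise-driven part of the burn-in can be accelerated, and a square root is the best possible gain.

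## 1 Introduction

Polyak–Ruppert averaging does not need to know the Hessian $H$ at the optimum. Its error is nevertheless asymptotically $-H^{-1}\bar\zeta$, where $\bar\zeta$ is the mean gradient noise [2, 3]. Whether this helps at a given budget depends on the *burn-in*, the number of samples after which this term controls the error.

Suvorikova et al. [1] study when a Gaussian term dominates the bounds for clipped and unclipped averaging. Their finite-sample bounds use the Euclidean noise level, and in the strongly convex case they concern quadratics. They end by asking for an accelerated clipped method that retains first-order efficiency. We address the minimax question behind this comparison: among all methods, how short can the burn-in be?

There are two natural candidates. Suppose the objective is $\mu$-strongly convex and roughly quadratic up to height $r^2$ above its minimum, and let $\Sigma$ be the noise covariance. With $H$ known, about $N_{\rm stat}=\operatorname{tr}(H^{-1}\Sigma)/r^2$ samples suffice to get well inside this region. Standard guarantees for SGD, with or without acceleration, require $N_{\rm sgd}=\operatorname{tr}\Sigma/(\mu r^2)$ samples. We show that the answer is their geometric mean, plus the deterministic cost $\sqrt\kappa$.

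**Contributions:**

- **An efficient method with a short burn-in.** Let $N_\star=\sqrt\kappa+\sqrt{N_{\rm stat}N_{\rm sgd}}$. From an initial gap of order $r^2$, our method has error $-H^{-1}\bar\zeta$ to first order once the budget exceeds $N_\star$ by logarithmic factors. It assumes only second moments and never forms a matrix (Theorem 3.2).
- **A matching lower bound.** With $cN_\star$ calls, no randomized algorithm can guarantee a gap below $cr^2$. This holds with known isotropic Gaussian noise and exact function values (Theorem 3.3).
- **The minimax complexity.** The two bounds determine the oracle complexity of the class. The leading term is sharp up to a numerical constant, including its dependence on the confidence (Corollary 3.4).

**Related work.** Finite-sample analyses of nonlinear averaged SGD control the remainder through Euclidean bounds on the noise [4, 5, 6]. Accelerated methods reach accuracy $\varepsilon$ in about $\sqrt\kappa+\operatorname{tr}\Sigma/(\mu\varepsilon)$ calls [7], also with high probability under finite variance [8, 9]. Recent work sharpens the confidence dependence of Euclidean bounds [10, 11]. To our knowledge, no earlier guarantee in our oracle model has a burn-in below $N_{\rm sgd}$ for general self-concordant objectives.

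Hessian-adapted guarantees are known under stronger access. Examples are empirical risk minimization [12], two gradients per sample [13, 14], and sample Hessians [15]. The closest precedent for our rate is Jain et al. [16], where a geometric mean of two condition numbers governs accelerated least squares. There the objective is quadratic and the cost comes from multiplicative noise. Here it comes from nonlinearity and persists with additive noise.

Several of our tools are borrowed.

- The recursion is aggregated momentum [17]. Its analysis follows Bode's idea of keeping a phase margin across many frequencies [18], which is related to corner gradient descent [19].
- Learning curvature from gradient differences goes back to Venter [20]. Robust selection with estimated distances is from [21, 22].
- The lower bound builds on Nesterov's chain [23] and on reductions to Krylov methods by rotation invariance [21, 24]. Slowing a chain with noise is the idea of [25], where the noise depends on the query.

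**Organization.** Section 2 fixes the model. Section 3 states the upper and lower bounds, Section 4 gives the limit law, and Section 5 interprets the rates. The proofs are in the appendices.

## 2 Problem Setting and Basic Tools

We minimize $F\in C^3(\mathbb R^d)$ from a starting point $x_0$. Let $x^\star$ be the minimizer and $F^\star=F(x^\star)$. Write $H_x=\nabla^2F(x)$, $H=H_{x^\star}$ and $\|u\|_A^2=u^\top Au$. The local norms are $\|u\|_x=\|u\|_{H_x}$ and $\|v\|_x^*=\|v\|_{H_x^{-1}}$.

An oracle call at $x$ returns $g(x,\xi)$ for a fresh independent sample $\xi$. A sample cannot be reused at another point.

**Assumption 2.1 (objective).** For all $x$ and $u$,
$$\mu I\preceq H_x\preceq LI,\qquad |D^3F(x)[u,u,u]|\le \tfrac2r\|u\|_x^3 .$$
Moreover, $F(x_0)-F^\star\le\Delta$, where $\Delta\ge r^2$.

The third-derivative condition says that $F/r^2$ is self-concordant. Quadratics satisfy it for every $r$. If the Hessian is $M$-Lipschitz, it holds with $r=2\mu^{3/2}/M$.

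**Assumption 2.2 (second moments of the noise).** Let $\mathcal S=\{F\le F^\star+\Delta\}$. If $x\in\mathcal S$ and $\|x'-x\|_x\le r/2$, then $\zeta=g(x',\xi)-\nabla F(x')$ satisfies
$$\mathbb E\zeta=0,\qquad \mathbb E\|\zeta\|^2\le\sigma^2,\qquad \mathbb E(\|\zeta\|_x^*)^2\le V .$$

Algorithms know the scalars $\mu,L,r,\Delta,\sigma,V$. The letters $c,C,Z_0$ denote positive numerical constants, and $\ell_\delta=\log(4/\delta)$.

### 2.1 The two noise scales

We take $0<\mu V\le\sigma^2\le LV$, since otherwise one of the two variance bounds can be lowered. Put $\kappa=L/\mu$ and
$$N_{\rm stat}=\frac V{r^2},\qquad N_{\rm sgd}=\frac{\sigma^2}{\mu r^2},\qquad N_\star=\sqrt\kappa+\sqrt{N_{\rm stat}N_{\rm sgd}} .$$
Replacing $F(x)$ by $F(rx)/r^2$ leaves these three numbers unchanged. All proofs therefore take $r=1$.

### 2.2 Self-concordance and concentration

For $r=1$ and $s=\|u\|_x<1$, we use the standard inequalities [23, Section 4.1]
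$$(1-s)^2H_x\preceq H_{x+u}\preceq(1-s)^{-2}H_x,\tag{1}$$
$$\|\nabla F(x+u)-\nabla F(x)-H_xu\|_x^*\le \frac{s^2}{1-s},\tag{2}$$
$$s-\log(1+s)\le F(x+u)-F(x)-\langle\nabla F(x),u\rangle\le\frac{s^2}{2(1-s)} .\tag{3}$$
The left inequality in (3) holds for all $s$. If the Newton decrement $\Lambda(x)=\|\nabla F(x)\|_x^*$ is below one, then
$$\|x-x^\star\|_x\le\frac{\Lambda(x)}{1-\Lambda(x)},\qquad F(x)-F^\star\le\frac{\Lambda(x)^2}{1-\Lambda(x)} .\tag{4}$$

We also use Pinelis' inequality [26, Theorem 3.4]. Let $d_i$ be Euclidean martingale differences with $\|d_i\|\le R$, whose conditional second moments sum to at most $W$. Then, with probability at least $1-2e^{-t}$,
$$\Big\|\sum_i d_i\Big\|\le C\big(\sqrt{Wt}+Rt\big).\tag{5}$$

## 3 Finite-Sample Guarantees

### 3.1 Applying the inverse Hessian by clipped momentum

Let $\operatorname{clip}_\lambda(u)=u\min\{1,\lambda/\|u\|\}$. Given a point $x$ and a vector $v$, a *probe* starts from $y_0=0$ and $m_{j,-1}=0$, and iterates
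$$\begin{aligned}
h_t&=\operatorname{clip}_\lambda\big(g(x+y_t,\xi_t)-g(x,\xi_t')\big)-v,\\
m_{j,t}&=(1-2^{-j})\,m_{j,t-1}+h_t\qquad(j=1,\dots,J),\\
y_{t+1}&=y_t-\eta\sum_{j=1}^Jm_{j,t}.
\end{aligned}\tag{6}$$
The two samples in $h_t$ are independent.

With a single momentum parameter tuned to the flattest direction, the stiff directions resonate and amplify both the noise and the Taylor remainder. In (6), each direction is damped by a buffer that matches its own frequency. The total amplification is then polylogarithmic (Lemma A.1).

**Proposition 3.1 (inverse-Hessian oracle).** *Let $\alpha\in(0,1/2]$ and $Z\ge\max\{Z_0,\log(N_\star/\alpha)\}$. There is a procedure $\mathrm{Solve}_\alpha$, built from probes, with the following property. For every $x\in\mathcal S$ and $v\in\mathbb R^d$, it makes at most $Z^{33}\alpha^{-5}N_\star$ calls. With probability at least $1-e^{-2Z}$, its output $y$ satisfies*
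$$\|y-H_x^{-1}v\|_x\le\alpha\|v\|_x^* .$$

The error is relative, and the cost does not depend on the size of $v$. A small right-hand side is magnified before probing, and the answer is scaled back.

### 3.2 The efficient estimator

The method uses $\mathrm{Solve}$ both to take Newton steps and to measure distances between gradient estimates. It first finds a point $\tilde x$ near $x^\star$. It then spends almost the whole budget averaging gradients at $\tilde x$, and takes one last Newton step. Appendix B gives the full specification.

**Theorem 3.2 (upper bound).** *Let Assumptions 2.1 and 2.2 hold, and let $\gamma,\delta\in(0,1/2]$. Put $Z=\max\{Z_0,\log(N/\delta),\log(Nr^2/V)\}$, and suppose*
$$N\ge Z^{44}\gamma^{-9}\,\frac{\Delta}{r^2}\,N_\star .\tag{7}$$
*The method makes at most $N$ calls. Of these, $\lceil(1-\gamma)N\rceil$ are fresh draws at $\tilde x$; let $\bar\zeta$ be their mean noise. With probability at least $1-\delta$, the following statements hold for the output $\hat x$.*

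1. *We have $F(\hat x)-F^\star\le CV\ell_\delta/N$ and*
$$\|\hat x-x^\star\|_H\le\min\Big\{\|\bar\zeta\|_{H^{-1}},\;C\sqrt{V\ell_\delta/N}\Big\}+\gamma\sqrt{V/N}.$$
2. *If $\|\bar\zeta\|_{H^{-1}}\le30\sqrt{V\ell_\delta/N}$, then $\|\hat x-x^\star+H^{-1}\bar\zeta\|_H\le\gamma\sqrt{V/N}$.*
3. *We have $\|\tilde x-x^\star\|_H\le Z^2\sqrt{V/(\gamma N)}$.*

The coefficient of $\|\bar\zeta\|_{H^{-1}}$ is one. Hence any deviation bound for a plain average, such as the Fuk–Nagaev bound used in [1], transfers to $\hat x$. The other entry of the minimum caps the heavy tail.

The method stores $O(Z)$ vectors. We have not optimized the exponents in (7).

### 3.3 Sharpness

**Theorem 3.3 (lower bound).** *Let $\kappa\ge9$, $\mu V\le\sigma^2\le LV$, $\Delta=r^2$ and $N\le cN_\star$. There are a dimension $d\le CN_\star^4$ and an isotropic Gaussian law with the following property. For every randomized algorithm making $N$ calls, some objective, with additive noise from this law, satisfies Assumptions 2.1 and 2.2 and*
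$$\mathbb P\big(F(\hat x)-F^\star>cr^2\big)\ge 0.9 .$$
*This remains true if every call also returns the exact value of $F$.*

On a quadratic, an algorithm can drown the noise by querying far away. In the hard instance, the informative part of the gradient saturates, so each link of a hidden chain costs about $N_{\rm stat}$ calls. The chain has about $\sqrt{N_{\rm sgd}/N_{\rm stat}}$ relevant links.

### 3.4 Sample requirements

Let $N(\varepsilon,\delta)$ be the least budget with which some algorithm achieves $F(\hat x)-F^\star\le\varepsilon$ with probability $1-\delta$, on every admissible problem in every dimension.

**Corollary 3.4 (minimax complexity).** *For $\kappa\ge9$, $\Delta=r^2$, $\varepsilon\le cr^2$ and $\delta\le1/8$,*
$$c\Big(\frac{V\ell_\delta}{\varepsilon}+N_\star\Big)\le N(\varepsilon,\delta)\le C\Big(\frac{V\ell_\delta}{\varepsilon}+N_\star\log^{44}\frac{N_\star r^2}{\varepsilon\delta}\Big).$$

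For a quadratic whose noise bounds hold everywhere, we may take $r^2=\Delta\ge V$, so that $N_\star\le2\sqrt\kappa$. Theorem 3.2 then needs $O(V\ell_\delta/\varepsilon)+\widetilde O(\sqrt\kappa)$ calls. The corresponding bound in [1] has $\sigma^2/\mu$ in place of $V$ and $\kappa$ in place of $\sqrt\kappa$. It also requires centered clipping.

## 4 Polyak–Ruppert Asymptotics

A fixed clipping threshold can change both the limit point and the limiting covariance [1]. Our method changes neither, because the final gradient average is replaced only when it fails a robustness test.

**Corollary 4.1 (efficient limit).** *Fix an admissible problem such that $g(x,\cdot)\to g(x^\star,\cdot)$ in $L^2$ as $x\to x^\star$. Let $\Sigma=\operatorname{Cov}g(x^\star,\xi)$. With $\delta=1/N$ and $\gamma=N^{-1/10}$,*
$$\sqrt N(\hat x-x^\star)\Longrightarrow\mathcal N(0,H^{-1}\Sigma H^{-1}).$$

## 5 When Does Momentum Help?

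The relevant ratio is $\chi=\sigma^2/(\mu V)\in[1,\kappa]$. It is large when most of the noise lies in stiff directions. For $\Delta=r^2$ and $\varepsilon\le cr^2$, the budgets compare as follows, with logarithms omitted.

| Setting | Budget |
|---|---|
| Hessians supplied for free | $1+V/\varepsilon$ |
| One gradient per sample (optimal rate) | $\sqrt\kappa+\sqrt\chi\,V/r^2+V/\varepsilon$ |
| Euclidean guarantees for accelerated SGD [7, 8, 9] | $\sqrt\kappa+\chi V/\varepsilon$ |

**The transition is abrupt.** Below $cN_\star$ calls, the worst-case gap is of order $r^2$. A polylogarithmic factor later, it is at most of order $r^2/\sqrt\chi$.

**Stochastic approximation needs more samples than empirical minimization.** In Theorem 3.3 the sample losses can be taken to be $F(x)+\langle\zeta,x\rangle$. Applying (4) to their average shows that its minimizer has gap at most $cr^2$ after $O(1+N_{\rm stat})$ samples, with probability $0.9$. Every method with one gradient per sample needs order $\sqrt\chi\,N_{\rm stat}$ samples.

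**Distant starts still benefit.** Suppose the bound $\sigma^2$ holds at all points. The method of [9] reaches any gap $\Delta'$ with high probability in $\widetilde O(\sqrt\kappa+\sigma^2/(\mu\Delta'))$ calls. Running it first, with $\Delta'=r^2\max\{1,\sqrt{N_{\rm sgd}/N_\star}\}$, gives a burn-in of $\widetilde O(N_\star+\sqrt{N_\star N_{\rm sgd}})$ for every $\Delta$.

## 6 Conclusion

Adapting to an unknown Hessian is free in the limit, but at finite budgets it multiplies the statistical burn-in by $\sqrt\chi$. Clipped momentum attains this factor under finite variance, and no method avoids it under Gaussian noise. Heavy tails therefore change the minimax burn-in by at most logarithmic factors. We have not determined the optimal dependence on $\Delta/r^2$ when this ratio is large, or the correct logarithmic factors.

## Guide to the Appendices

Throughout, $r=1$, and $Z_0$ is large compared with the other numerical constants. Auxiliary notation is local to each appendix.

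| Appendix | Contents |
|---|---|
| A | The momentum filter and the inverse-Hessian oracle |
| B | The estimator and the upper bound |
| C | The hard instance and the lower bound |
| D | Sample requirements and the limit law |

## A The Momentum Filter and the Inverse-Hessian Oracle

### A.1 Filter identity and norm bounds

**Lemma A.1 (filter).** *Let $\mu I\preceq A\preceq LI$, $J\ge6$, $\eta=4^{-J}/\mu$ and $\eta L\le1/(256J^3)$. Run the last two lines of (6) with $h_t=Ay_t+w_t$, for any sequence $(w_t)$. Then*
$$A^{1/2}y_t=-\sum_{k=1}^tP_kA^{-1/2}w_{t-k},\tag{8}$$
*where the deterministic matrices $P_k$ satisfy*
$$\|P_k\|\le\frac{CJ^2}k,\qquad \|P_kA^{-1/2}\|\le CJ^2\sqrt\eta,\qquad \Big\|I-\sum_{k\le n}P_k\Big\|\le\frac{CJ^22^J}n .\tag{9}$$

*Proof.* Work in an eigendirection of $\eta A$, with eigenvalue $a\in[4^{-J},1/(256J^3)]$. Put $\beta_j=1-2^{-j}$ and
$$R(z)=\sum_{j=1}^J\frac z{1-\beta_jz},\qquad Q(z)=1-z+aR(z),\qquad P(z)=\frac{aR(z)}{Q(z)}=\sum_{k\ge1}p_kz^k .$$
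Taking generating functions in the recursion gives (8), with $p_k$ as the eigenvalue of $P_k$. Since $(1-P)/(1-z)=1/Q$, the $n$-th coefficient of $1/Q$ is $1-\sum_{k\le n}p_k$.

Let $|z|=1$, $\omega=|1-z|$ and $s=\max\{\omega,2^{-J}\}$. Then $|1-\beta_jz|^2=4^{-j}+\beta_j\omega^2\ge s^2/2$. Hence
$$|R|\le\frac{2J}s,\qquad |R'|\le\frac{2J}{s^2},\qquad \operatorname{Re}R=\sum_j\frac{2^{-j}-\omega^2/2}{4^{-j}+\beta_j\omega^2}\ge\sum_j\frac{2^{-j}}{4^{-j}+\omega^2}-J .$$
We distinguish two ranges of $\omega$.

- If $\omega\le1/(8J)$, then $s\le1/(8J)$, and some $j$ has $s\le2^{-j}<2s$. Its term is at least $1/(4s)$. Thus $\operatorname{Re}Q\ge a\operatorname{Re}R\ge a/(8s)$.
- If $\omega>1/(8J)$, then $s=\omega$ and $aJ\le\omega^2/4$. Thus $\operatorname{Re}Q\ge\omega^2/2-aJ>0$, and $|Q|\ge\omega-2aJ/\omega\ge\omega/2\ge a/(8s)$.

The function $Q$ is analytic near the closed unit disc and has positive real part on the circle. It therefore has no zero in the closed disc. Also $\omega\le|Q|+a|R|\le17J|Q|$, so on the circle
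$$1/|Q|\le\min\{8s/a,\;17J/\omega\}.$$

Let $\omega_0=\sqrt{aJ}\ge2^{-J}$ and $\Omega=\min\{1,\omega_0^2/\omega^2\}$. We have
$$P'=\frac{a\big((1-z)R'+R\big)}{Q^2},\qquad \Big(\frac1Q\Big)'=\frac{1-aR'}{Q^2}.$$
Use the first bound on $1/|Q|$ for $\omega\le\omega_0$, and the second for $\omega>\omega_0$. This gives
$$|P|\le CJ\,\Omega,\qquad |P'|\le \frac{CJ^2}{\omega_0}\,\Omega,\qquad |(1/Q)'|\le \frac{CJ}a\,\Omega .$$
The mean of $\Omega$ over the circle is at most $C\omega_0$. Cauchy's formula now yields
$$|p_k|\le CJ^2\sqrt a,\qquad k|p_k|\le CJ^2,\qquad n\Big|1-\sum_{k\le n}p_k\Big|\le \frac{CJ^2}{\sqrt a}.$$
Since $\sqrt a\ge2^{-J}$, these bounds imply (9). ∎

### A.2 One probe

For $\alpha$ and $Z$ as in Proposition 3.1, set
$$J=\lceil\log_2(Z^{28}\alpha^{-4}N_\star)\rceil,\qquad \eta=4^{-J}/\mu,\qquad n=\lceil Z^32^J/\alpha\rceil,$$
$$\lambda=\alpha^2Z^{-14}/\sqrt\eta,\qquad \rho=\alpha Z^{-10}.$$
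Then $J\le6Z$, $\log n\le6Z$ and $n\le3Z^{31}\alpha^{-5}N_\star$. Because $\sqrt\mu\,N_\star=\sqrt L+\sigma\sqrt V$, we also have
$$\sqrt\eta\,(\sqrt L+\sigma\sqrt V)\le\alpha^4Z^{-28},\qquad \lambda\ge\alpha^{-2}Z^{14}(\sqrt L+\sigma\sqrt V).\tag{10}$$
In particular, Lemma A.1 applies.

**Lemma A.2 (probe).** *Let $x\in\mathcal S$ and $\|v\|_x^*\le\rho$. With probability at least $1-e^{-3Z}$, recursion (6) satisfies $\|y_n-H_x^{-1}v\|_x\le C\alpha\rho/Z$.*

*Proof.* Apply Lemma A.1 with $A=H_x$. Put
$$B=1+\sum_{k\le n}\|P_k\|\le CZ^3,\qquad E=\alpha\rho/Z=\alpha^2Z^{-11}.$$
Let $\tau$ be the first time at which $\|y_t\|_x>2B\rho$. Note that $2B\rho\le1/4$.

*One step.* Fix $t<\tau$ and condition on the past. The gradient difference in (6) is $f+\zeta$, where $f=\nabla F(x+y_t)-\nabla F(x)$ and
$$\mathbb E\zeta=0,\qquad\mathbb E\|\zeta\|^2\le2\sigma^2,\qquad\mathbb E(\|\zeta\|_x^*)^2\le2V.$$
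By (2), $\|f-H_xy_t\|_x^*\le8B^2\rho^2$ and $\|f\|_x^*\le1/2$. Hence $\|f\|\le\sqrt L/2\le\lambda/2$.

Write the clipped vector as $u=\theta(f+\zeta)$, with $\theta\in(0,1]$. The event $\theta<1$ requires $\|\zeta\|>\lambda/2$. Its probability $\pi$ therefore satisfies $\pi\le8\sigma^2/\lambda^2\le8V$, where we used $\sigma^2\le LV$ and $\lambda^2\ge L$. By Cauchy–Schwarz,
$$\|\mathbb Eu-f\|_x^*=\big\|\mathbb E[(1-\theta)(f+\zeta)]\big\|_x^*\le\frac\pi2+\sqrt{2V\pi}\le \frac{C\sigma\sqrt V}\lambda .$$

Let $\epsilon_t=u-\mathbb Eu$. Clipping is nonexpansive, so $\|u-f\|\le\|\zeta\|$. Also $u-f=\theta\zeta-(1-\theta)f$. These two facts give
$$\|\epsilon_t\|\le2\lambda,\qquad \mathbb E\|\epsilon_t\|^2\le2\sigma^2,\qquad \mathbb E(\|\epsilon_t\|_x^*)^2\le4V+\pi/2\le8V .$$
Thus $h_t=H_xy_t-v+e_t+\epsilon_t$, where by (10)
$$B\|e_t\|_x^*\le 8B^3\rho^2+CB\sigma\sqrt V/\lambda\le CE .$$
For $t\ge\tau$, set $\epsilon_t=0$.

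*Accumulated noise.* For fixed $t\le n$, the sum $\sum_{k\le t}P_kH_x^{-1/2}\epsilon_{t-k}$ is a martingale sum with deterministic weights. By (9), its increments are at most $CZ^2\sqrt\eta\,\lambda=CE/Z$. Its conditional second moments sum to at most
$$CZ^4\sum_{k\ge1}\min\Big\{\eta\sigma^2,\frac V{k^2}\Big\}\le CZ^4\sqrt{\eta\sigma^2V}\le \frac{CE^2}{Z^2}.$$
This estimate is the source of the geometric mean. Apply (5) with deviation parameter $10Z$, and take a union bound over $t\le n$. With probability at least $1-e^{-3Z}$, all these sums have norm at most $CE$.

*Localization.* On this event, (8) gives, for all $t\le\min\{\tau,n\}$,
$$\Big\|H_x^{1/2}y_t-\sum_{k\le t}P_kH_x^{-1/2}v\Big\|\le CE .$$
Hence $\|y_t\|_x\le B\rho+CE\le2B\rho$, which forces $\tau>n$. At $t=n$, the last bound in (9) replaces $\sum_{k\le n}P_k$ by $I$, at an additional cost of $CE$. ∎

### A.3 Proof of Proposition 3.1

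If $v=0$, return $0$. Otherwise let $s_i=2^i\rho\sqrt\mu/\|v\|$ for $i=0,\dots,\lceil\log_2\sqrt\kappa\rceil$. Probe the vectors $s_iv$ in order. Stop at the first output $y$ with $\langle s_iv,y\rangle\ge\rho^2/9$, or at the last index, and return $y/s_i$.

There are at most $2Z$ probes. The number of calls is therefore at most $4Zn\le Z^{33}\alpha^{-5}N_\star$.

Put $t_i=\|s_iv\|_x^*/\rho$, so that $\kappa^{-1/2}\le t_0\le1$. Except with probability $2Ze^{-3Z}\le e^{-2Z}$, Lemma A.2 holds for every executed probe with $t_i\le1$. For such a probe,
$$\big|\langle s_iv,y\rangle/\rho^2-t_i^2\big|\le C/Z .$$

If the test fails, then $t_i\le1/2$, and so $t_{i+1}\le1$. The test cannot fail at the last index, where $t_i\ge1$. When it succeeds, $t_i\ge1/4$. The relative error is then at most $4C\alpha/Z\le\alpha$. ∎

## B Proof of the Upper Bound

Unless stated otherwise, $\mathrm{Solve}$ has accuracy $\alpha=1/100$ and is run at the current point $x$. If it returns $y$ on input $v$, put $[v]=\sqrt{\max\{0,\langle v,y\rangle\}}$. When the call succeeds,
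$$\big|[v]-\|v\|_x^*\big|\le\|v\|_x^*/100 .$$

### B.1 A robust gradient in the unknown norm

Let $\ell\ge1$, $k=\lceil8\ell\rceil$ and $n\ge k$. The procedure $\mathrm{Grad}(n,\ell)$ works as follows.

1. Draw $n$ gradients at $x$, and form the means $b_1,\dots,b_k$ of disjoint blocks of size $\lfloor n/k\rfloor$.
2. Compute all the values $[b_i-b_j]$.
3. Define the radius of $b_i$ as the least number that bounds $[b_i-b_j]$ for more than half of the indices $j$. Return a block mean of least radius.

**Lemma B.1 (robust gradient).** *Let $x\in\mathcal S$. Outside an event of probability $e^{-\ell}$, if all calls to $\mathrm{Solve}$ succeed, the output $b$ satisfies $\|b-\nabla F(x)\|_x^*\le34\sqrt{V\ell/n}$.*

*Proof.* Call a block good if its error is at most $s=\sqrt{8kV/n}$. By Markov's inequality, each block is good with probability at least $3/4$. By Hoeffding's inequality, more than half are good, except with probability $e^{-k/8}\le e^{-\ell}$.

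A good block then has radius at most $2.02s$. Two majorities intersect, so the selected block is within estimated distance $2.02s$ of a good block. Its error is at most $4s\le34\sqrt{V\ell/n}$. ∎

### B.2 One Newton step

Given a gradient estimate $b$, compute $y=\mathrm{Solve}(b)$ and the associated value $[b]$. Move to
$$x^+=x-ty,\qquad t=\min\{1,1/(8[b])\}.\tag{11}$$

**Lemma B.2 (Newton step).** *Let $x\in\mathcal S$ and $\|b-\nabla F(x)\|_x^*\le\epsilon\le10^{-3}$. Suppose that $\mathrm{Solve}$ succeeds. Then $x^+\in\mathcal S$, and the following hold.*

- *If $\Lambda(x)>1/10$, then $F(x^+)\le F(x)-1/300$.*
- *If $\Lambda(x)\le1/10$, then $\Lambda(x^+)\le\Lambda(x)/2+2\epsilon\le1/10$.*

*Proof.* Write $\Lambda=\Lambda(x)$ and $\theta=0.01\Lambda+1.01\epsilon$. Both $\|y-H_x^{-1}\nabla F(x)\|_x$ and $|[b]-\Lambda|$ are at most $\theta$.

If $\Lambda>1/10$, then $\theta\le0.03\Lambda$ and $t\Lambda\in[1/10,1/7]$. Thus $\|ty\|_x\le1.03\,t\Lambda\le0.15$, and (3) gives
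$$F(x^+)-F(x)\le-0.97\,t\Lambda^2+0.63\,t^2\Lambda^2\le-t\Lambda^2/3\le-1/300 .$$

If $\Lambda\le1/10$, then $t=1$ and $s=\|y\|_x\le\Lambda+\theta\le0.11$. By (1) and (2),
$$\Lambda(x^+)\le\frac{\theta+s^2/(1-s)}{1-s}\le\frac\Lambda2+2\epsilon .$$
In this case (4) gives $F(x^+)-F^\star\le1\le\Delta$. ∎

### B.3 Proof of Theorem 3.2

The method has three stages.

1. Take $\lceil300\Delta\rceil+1$ steps (11), each with $b=\mathrm{Grad}(\lceil Z^2(1+V)\rceil,2Z)$.
2. Take $\lceil Z\rceil$ steps (11), each with $b=\mathrm{Grad}(\lceil\gamma N/Z^2\rceil,2Z)$. Call the result $\tilde x$.
3. Let $n=\lceil(1-\gamma)N\rceil$ and $s=34\sqrt{V\ell_\delta/n}$. At $\tilde x$, compute $b'=\mathrm{Grad}(n,\ell_\delta)$ and the plain mean $\bar b$ of the same $n$ gradients. Set $b=\bar b$ if $[\bar b-b']\le3s$, and $b=b'$ otherwise. Return $\hat x=\tilde x-\mathrm{Solve}_\alpha(b)$ with $\alpha=\gamma^{3/2}Z^{-2}$.

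*Budget.* By (7), Proposition 3.1 applies to every call of $\mathrm{Solve}$. Also $1+V\le N_\star$. Apart from the $n$ draws in Stage 3, the number of oracle calls is at most
$$CZ^{36}\Delta N_\star+C\gamma N/Z+Z^{43}\gamma^{-15/2}N_\star\le\gamma N-1 .$$

*Probability.* There are at most $N$ calls to $\mathrm{Solve}$ with nonzero input and to $\mathrm{Grad}$ in Stages 1–2. As long as the current point lies in $\mathcal S$, each fails with conditional probability at most $e^{-2Z}$. The last call to $\mathrm{Grad}$ fails with probability at most $\delta/4$. Since $Ne^{-2Z}\le\delta/2$, all calls succeed with probability at least $1-\delta$. We work on this event.

*Stages 1 and 2.* Put $R=\sqrt{Z^3V/(\gamma N)}$. The gradient errors are at most $34\sqrt{2/Z}$ in Stage 1 and at most $CR$ in Stage 2. Both are below $10^{-3}$.

By Lemma B.2, all iterates lie in $\mathcal S$, and Stage 1 ends with $\Lambda\le1/10$. Stage 2 then gives
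$$\Lambda(\tilde x)\le2^{-Z}+CR\le CR,$$
because $2^{-Z}\le e^{-Z/2}\le\sqrt{V/N}$. By (4) and (1), $\|\tilde x-x^\star\|_H\le CR$, which proves claim 3. The matrices $H_{\tilde x}$ and $H$ also agree up to a factor $1\pm CR$.

*Stage 3.* Let $e=b-\nabla F(\tilde x)$. The error of $b'$ is at most $s$. Hence $\bar b$ is accepted whenever $\|\bar\zeta\|_{\tilde x}^*\le s$, and acceptance implies $\|\bar\zeta\|_{\tilde x}^*\le5s$. In all cases,
$$\|e\|_{\tilde x}^*\le\min\{\|\bar\zeta\|_{\tilde x}^*,\,5s\}\le CR .\tag{12}$$

Let $y$ be the output of the last solve. Then
$$\hat x-x^\star+H^{-1}e=\big(\tilde x-x^\star-H_{\tilde x}^{-1}\nabla F(\tilde x)\big)+\big(H^{-1}-H_{\tilde x}^{-1}\big)e+\big(H_{\tilde x}^{-1}b-y\big).$$
In the $H$-norm, the first term is at most $CR^2$ by (2), and the second is at most $CR^2$ by (1). The third is at most $C\alpha R=C\gamma\sqrt{V/(ZN)}$.

Condition (7) and $V\le N_\star$ give $R^2\le Z^{-1}\gamma\sqrt{V/N}$. Therefore
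$$\|\hat x-x^\star+H^{-1}e\|_H\le\tfrac\gamma2\sqrt{V/N}.$$

Converting (12) to the $H^{-1}$-norm costs another $CR^2$. This proves the norm bound in claim 1, and (3) gives the bound on the objective. The hypothesis of claim 2 implies $\|\bar\zeta\|_{\tilde x}^*\le s$, so that $e=\bar\zeta$. This proves claim 2. ∎

## C Proof of the Lower Bound

Fix $a\in[3\mu,L/3]$ and a noise scale $s>0$, both to be chosen in Section C.5. Put
$$w_\star=4a/9,\qquad K=\big\lfloor\sqrt{w_\star/\mu}\big\rfloor\ge\tfrac13\sqrt{a/\mu},\qquad n=2K+N+3 .$$

### C.1 The instance

*Two chains.* On $\mathbb R^n$, with basis $e_0,\dots,e_{n-1}$, let $Se_j=e_{j+1}$ and $Se_{n-1}=0$. Put $D=I-S^\top$. Then
$$D^\top D=2I-S-S^\top-e_0e_0^\top,\qquad DD^\top=2I-S-S^\top-e_{n-1}e_{n-1}^\top .\tag{13}$$
Both matrices have eigenvalues $\nu_k=2-2\cos\theta_k\in(0,4)$, where $\theta_k=(2k-1)\pi/(2n+1)$ for $k=1,\dots,n$.

The unit eigenvectors of $DD^\top$ are $\psi_k(j)\propto\sin((j+1)\theta_k)$. Those of $D^\top D$ are $\phi_k=D^\top\psi_k/\sqrt{\nu_k}$, so $\phi_k(0)=\psi_k(0)/\sqrt{\nu_k}$. The weights $\pi_k=\psi_k(0)^2$ therefore satisfy
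$$\pi_k\ge\frac{\sin^2\theta_k}n\ge\frac c{n^3},\qquad\sum_k\pi_k=1,\qquad\sum_k\frac{\pi_k}{\nu_k}=1 .\tag{14}$$

*Space and noise.* Let $m=Cn^4$ with $C$ large. Take an orthogonal sum $\mathbb R^d=\bigoplus_kE_k$ with $\dim E_k=\lceil m\pi_k\rceil\le2m\pi_k$, so that $d\le2m$. Let $M$ act on $E_k$ as multiplication by $\nu_k$. Choose unit vectors $b_k\in E_k$, and put $b=\sum_k\phi_k(0)b_k$.

The noise is $sz$ with $z\sim\mathcal N(0,I/m)$. By (14),
$$\mathbb E\|z\|^2\le2,\qquad\mathbb E\|z\|_{M^{-1}}^2\le2 .\tag{15}$$

*Objective.* Let $\Psi$ be the convex conjugate of the barrier $-\log(1-\|\cdot\|^2)$. Conjugation preserves nondegenerate self-concordance [27, Theorem 2.4.1], so $\Psi$ is self-concordant. Direct calculation gives
$$\nabla\Psi(y)=\frac y{1+\sqrt{1+\|y\|^2}},\qquad \nabla^2\Psi\preceq\tfrac12I .$$
On each ball around the origin, $\nabla^2\Psi$ has a positive lower bound that depends only on the radius. Define
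$$F(x)=\Psi\big(\sqrt a\,M^{1/2}x\big)+\frac\mu2\|x\|^2-\beta\langle b,x\rangle,\qquad x_0=0,$$
with $\beta$ chosen below. This function is self-concordant and $\mu$-strongly convex, and $\nabla^2F\preceq\frac a2M+\mu I\preceq LI$. Its gradient is
$$\nabla F(x)=w(x)Mx+\mu x-\beta b,\qquad w(x)=\frac a{1+\sqrt{1+a\|x\|_M^2}} .$$
The saturation property that we need is
$$w(x)^2\|x\|_M^2\le a\qquad\text{for all }x.\tag{16}$$

*Minimizer.* Define $\vartheta>0$ by $4w_\star\sinh^2(\vartheta/2)=\mu$, so that $K\vartheta\le1$. Let $u^\star_j=A\sinh((n-j)\vartheta)$, with $A>0$ chosen so that $a\|Du^\star\|^2=9/16$. Then $(w_\star D^\top D+\mu I)u^\star=\beta e_0$ for some $\beta$, and we use this value of $\beta$.

Let $x^\star$ be the image of $u^\star$ under the isometry $\phi_k\mapsto b_k$. Then $a\|x^\star\|_M^2=9/16$, so $w(x^\star)=w_\star$ and $\nabla F(x^\star)=0$.

We have $(Du^\star)_j=2A\sinh(\vartheta/2)\cosh((n-j-\frac12)\vartheta)$. Hence $(Du^\star)_{j+K}\ge(Du^\star)_j/e$ for $j<K$. Since $1+e^2\le9$, it follows that
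$$\sum_{j\ge K}(Du^\star)_j^2\ge\tfrac19\|Du^\star\|^2 .\tag{17}$$
The same formula gives $\mu(u_j^\star)^2\le e\,w_\star(Du^\star)_j^2$. Consequently
$$F(0)-F^\star\le\tfrac12\big(\tfrac12+\tfrac{4e}9\big)\tfrac9{16}<1 .$$

*Noise bounds.* Since $\sqrt a\|x^\star\|_M=3/4$, we have $H\succeq caM$. By (3), every $x\in\mathcal S$ satisfies $\|x-x^\star\|_H\le3$. Thus $\sqrt a\|x\|_M\le C$, and $H_x\succeq caM$ on $\mathcal S$, with a smaller constant. By (15), Assumption 2.2 holds provided
$$s^2\le c\min\{\sigma^2,aV\}.\tag{18}$$

### C.2 Reduction to a span

Run the algorithm on $F(U^\top\cdot)$, where $U$ is a uniformly random orthogonal matrix. After multiplication by $U^\top$, denote its queries by $x_1,\dots,x_N$, its output by $x_{N+1}$, and the observed gradients by $g_1,\dots,g_N$.

**Lemma C.1 (rotation invariance).** *On an enlarged probability space, there are independent $\mathcal N(0,I/m)$ vectors $z_1,\dots,z_{N+1},z'_1,\dots,z'_N$ such that*
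$$g_t=\nabla F(x_t)+sz_t',\qquad x_t\in\operatorname{span}\{z_1,\dots,z_t,g_1,\dots,g_{t-1}\}.$$

*Proof.* By isotropy, we may realize the oracle noise as $sUz'_t$, with the $z'_t$ independent of $U$. Condition on these vectors and on the random seed of the algorithm.

We reveal $U$ gradually. Before step $t$, it is known on $\mathcal R=\operatorname{span}\{z_i,g_i:i<t\}$. Conditionally, it is a uniform isometry from $\mathcal R^\perp$ onto $(U\mathcal R)^\perp$.

The revealed information determines the next actual query. That query lies in $U\mathcal R+\operatorname{span}\{v\}$ for a determined unit vector $v\perp U\mathcal R$. Reveal $U^\top v$, which is uniform on the unit sphere of $\mathcal R^\perp$.

Multiply $U^\top v$ by an independent chi variable with $\dim\mathcal R^\perp$ degrees of freedom. Add an independent standard Gaussian vector in $\mathcal R$, and divide by $\sqrt m$. The result $z_t$ has law $\mathcal N(0,I/m)$, is independent of the past, and satisfies $x_t\in\mathcal R+\operatorname{span}\{z_t\}$.

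Now $g_t$ and $F(x_t)$ are determined. Revealing $Ug_t$ completes the induction. ∎

### C.3 Chain coordinates

Let $\mathbb H$ be a direct sum of $2N+2$ copies of $\mathbb R^n$. One copy is the *signal chain*, and there is one further chain for each Gaussian vector in Lemma C.1. The *root* of a chain is its vector $e_0$. Denote the roots by $\mathbf b$, $\mathbf z_t$ and $\mathbf z'_t$.

Let $\mathbf M$ act as $D^\top D$ on the signal chain and as $DD^\top$ on every other chain. Let $\mathbf S$ act as $S$ on every chain. We regard $u^\star$ as an element of the signal chain.

Define a linear map $\Phi:\mathbb H\to\mathbb R^d$ as follows, where $\Pi_k$ is the projection onto $E_k$.

- On the signal chain, $\Phi\phi_k=b_k$.
- On the chain of a Gaussian vector $z$, $\Phi\psi_k=\Pi_kz/\psi_k(0)$.

Then $M\Phi=\Phi\mathbf M$ and $\Phi u^\star=x^\star$. Moreover, $\Phi$ sends the roots to $b$, $z_t$ and $z'_t$.

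The images in $E_k$ of these eigenvectors are $b_k$ and at most $2n$ independent $\mathcal N(0,I/(m\pi_k))$ vectors. The singular values of a standard Gaussian $p\times q$ matrix, $p\ge q$, lie within $\sqrt q+t$ of $\sqrt p$, except with probability $2e^{-t^2/2}$ [28].

Apply this with $t=5\sqrt n$, both to the Gaussian images and to their inner products with $b_k$. Since $m\pi_k\ge Cn$, the full Gram matrix is then within $1/2$ of the identity. A union bound over $k$ shows that, with probability at least $0.9$,
$$\|\Phi u\|_M^2\ge\tfrac12\|u\|_{\mathbf M}^2\qquad\text{for all }u\in\mathbb H .\tag{19}$$

For $u\in\mathbb H$ with signal component $u^0$ and other components $u^i$, put $\partial_j(u)=(Du^0)_j$. Because $(D^\top u^i)_0=u^i_0$, we have
$$\|u\|_{\mathbf M}^2\ge\sum_j\partial_j(u)^2+\sum_{i\ge1}(u_0^i)^2 .\tag{20}$$

### C.4 Noise slows propagation along the chain

**Lemma C.2 (propagation).** *Suppose (19) holds, and let $q=2a/s^2$. There are $u_1,\dots,u_{N+1}\in\mathbb H$ with $\Phi u_t=x_t$ and*
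$$\partial_j(u_t)^2\le q^j\binom{t-1}j\|u_t\|_{\mathbf M}^2\qquad\text{for all }j .$$

*Proof.* Put $w_t=w(x_t)$. We construct $u_t$ inductively in the space
$$\mathcal K_t=\operatorname{span}\{\mathbf b,\mathbf z_1,\dots,\mathbf z_t,o_1,\dots,o_{t-1}\},\qquad\text{where } o_i=s\mathbf z_i'-w_i\mathbf Su_i .$$
Suppose that $g_i\in\Phi\mathcal K_t$ for all $i<t$. Lemma C.1 then provides $u_t\in\mathcal K_t$ with $\Phi u_t=x_t$.

Vectors in $\mathcal K_t$ are supported on the levels $j\le t-1<n-1$. Hence $\mathbf S^\top o_i=-w_iu_i$. Since $\mathbf S^\top$ also annihilates the roots, $\mathbf S^\top\mathcal K_t\subseteq\mathcal K_t$. By (13), $\mathbf Mu_t\in-\mathbf Su_t+\mathcal K_t$. Therefore
$$g_t=\Phi\big(w_t\mathbf Mu_t+\mu u_t-\beta\mathbf b+s\mathbf z'_t\big)\in\Phi(o_t+\mathcal K_t)\subseteq\Phi\mathcal K_{t+1},$$
which completes the construction.

Write $u_t$ as $\sum_{i<t}c_io_i$ plus a combination of $\mathbf b,\mathbf z_1,\dots,\mathbf z_t$. Shifted vectors vanish at every root, so the coordinate of $u_t$ at $\mathbf z_i'$ is exactly $sc_i$. By (20),
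$$s^2\sum_{i<t}c_i^2\le\|u_t\|_{\mathbf M}^2 .$$
By (16) and (19), we also have $w_i^2\|u_i\|_{\mathbf M}^2\le2a$.

The claimed bound holds for $j=0$ by (20). For $j\ge1$,
$$\partial_j(u_t)=-\sum_{i<t}c_iw_i\,\partial_{j-1}(u_i).$$
Cauchy–Schwarz and induction on $j$ give
$$\partial_j(u_t)^2\le\frac{\|u_t\|_{\mathbf M}^2}{s^2}\cdot2a\,q^{j-1}\sum_{i<t}\binom{i-1}{j-1}=q^j\binom{t-1}j\|u_t\|_{\mathbf M}^2 .\qquad∎$$

### C.5 Proof of Theorem 3.3

Suppose that
$$N<K\qquad\text{or}\qquad qN\le K/(37e).\tag{21}$$
In the first case, $\sum_{j\ge K}q^j\binom Nj=0$. In the second, this sum is at most $\sum_{j\ge1}37^{-j}=1/36$.

Consider the seminorm $\mathcal T(u)=\big(\sum_{j\ge K}\partial_j(u)^2\big)^{1/2}$, which is at most $\|u\|_{\mathbf M}$. On the event (19), let $u=u_{N+1}$. Lemma C.2 gives $\mathcal T(u)\le\|u\|_{\mathbf M}/6$. Together with (17), this yields
$$\tfrac13\|u^\star\|_{\mathbf M}\le\mathcal T(u^\star)\le\|u-u^\star\|_{\mathbf M}+\tfrac16\big(\|u^\star\|_{\mathbf M}+\|u-u^\star\|_{\mathbf M}\big).$$
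Thus $\|u-u^\star\|_{\mathbf M}\ge\|u^\star\|_{\mathbf M}/7=3/(28\sqrt a)$.

By (19) and $H\succeq caM$, we get $\|x_{N+1}-x^\star\|_H\ge c$. Inequality (3) then bounds the gap below by a numerical constant. This holds with probability at least $0.9$ on average over $U$, and hence for some fixed $U$.

It remains to choose the parameters. Take equality in (18), and select $a$ according to the larger term of $N_\star$.

- If $\sqrt\kappa\ge N_\star/2$, let $a=L/3$. Then $K\ge\sqrt\kappa/6$, so $N\le cN_\star$ implies $N<K$.
- Otherwise, let $a=\max\{3\mu,\sigma^2/(3V)\}$. Then $a\le L/3$ and $\sigma^2/3\le aV\le3\sigma^2$, so $s^2\ge c\sigma^2$. Hence
$$K/q\ge c\sigma^2/\sqrt{a\mu}\ge c\sigma\sqrt{V/\mu}\ge cN_\star .$$

In both cases (21) holds when the constant in $N\le cN_\star$ is small enough. Finally, $n\le CN_\star$, so $d\le CN_\star^4$. ∎

## D Sample Requirements and the Limit Law

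### D.1 Proof of Corollary 3.4

*Upper bound.* If $V<\varepsilon$, multiply the bounds $V$ and $\sigma^2$ by $\varepsilon/V$. This at most doubles $N_\star$. It turns $V\ell_\delta/\varepsilon$ into $\ell_\delta$, which the second term absorbs.

We may therefore assume $V\ge\varepsilon$, so that $Z\le C\log(N/(\varepsilon\delta))$. With $\gamma=1/2$, condition (7) holds for all $N\ge CN_\star\log^{44}(N_\star/(\varepsilon\delta))$. Claim 1 of Theorem 3.2 gives the result.

*Lower bound.* Theorem 3.3 gives $N(\varepsilon,\delta)\ge cN_\star$. For the other term, take
$$F_\pm(x)=\frac\mu2\big(x\mp2\sqrt{\varepsilon/\mu}\big)^2$$
on $\mathbb R$, with $x_0=0$ and additive noise $\mathcal N(0,\mu V)$. Both problems are admissible, and their sets of $\varepsilon$-solutions are disjoint.

Each call contributes $8\varepsilon/V$ to the Kullback–Leibler divergence between the two transcripts. By the Bretagnolle–Huber inequality [29, Theorem 2.2], one of the two failure probabilities is at least $\frac14e^{-8N\varepsilon/V}$. Hence
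$$N\ge\frac V{8\varepsilon}\log\frac1{4\delta}\ge \frac{cV\ell_\delta}\varepsilon .\qquad∎$$

### D.2 Proof of Corollary 4.1

Condition (7) holds for large $N$, and claim 3 of Theorem 3.2 gives $\tilde x\to x^\star$ in probability.

The $n=\lceil(1-\gamma)N\rceil$ samples of Stage 3 are independent of $\tilde x$. Let $\bar\zeta^\star$ be the mean noise of the same samples evaluated at $x^\star$. By $L^2$-continuity, the conditional second moment of $\sqrt n(\bar\zeta-\bar\zeta^\star)$ tends to zero in probability. Since $n/N\to1$, the central limit theorem gives $\sqrt N\bar\zeta\Rightarrow\mathcal N(0,\Sigma)$.

Because $\ell_\delta\to\infty$, the hypothesis of claim 2 holds with probability tending to one. Thus $\sqrt N(\hat x-x^\star+H^{-1}\bar\zeta)\to0$ in probability, and Slutsky's theorem completes the proof. ∎
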